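# EXACT REMAINDER AND MAXIMAL DEVIATION FOR EXTREMA OF CONDITIONAL SAMPLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G_n(x|y)$ be the $k$ nearest neighbor estimator, from $n$ i.i.d. pairs, of the conditional distribution of $X\ge0$ given $Y=y\in\mathbb R^q$. Zhou and Sen showed that $\sup_x\Psi(x,G_n(x|y))$ is asymptotically linear when $q=1$, $k\asymp n^{4/5}$ and $y$ stays within $O(k/n)$ of a point. We assume a smooth nondegenerate model, a tail condition, and a unique maximum near which the population criterion falls off like $|x-x^0(y)|^m$, $m>1$. For every $q$ we bound the remainder uniformly over fixed or shrinking compact sets of covariate values. We find its exact constant when the bias contribution is negligible and an entropy of the set diverges. For $m=2$, on a compact set with interior points where a second order bias coefficient is not identically zero, the linearization holds uniformly if and only if $(\log n)^4\ll k\ll n^{8/(8+q)}$. Under undersmoothing, on compact sets with interior points and null boundary, the standardized maximal deviation has a Gumbel limit if $k$ is at least of order $(\log n)^{\max(3,2m-1)}$. This range includes values of $k$ for which the linearization fails, and we compute the shift of the limit at its lower end.

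*Mathematics Subject Classification.* Primary 62G20, 60G70; secondary 62G05, 62N05.

*Key words and phrases.* Bundle strength; nearest neighbors; Bahadur–Kiefer remainder; maximal deviation; Pickands constant.

## 1. Introduction

When $n$ parallel filaments share a load equally, the largest load per filament that the bundle can carry is $\sup_x x[1-F_n(x)]$, where $F_n$ is the empirical distribution of the individual strengths. Daniels (1945) proved that this quantity is asymptotically normal, and Sen, Bhattacharyya and Suh (1973) treated $\sup_x\Psi(x,F_n(x))$. Barbour (1981), Smith (1982) and Daniels (1989) studied the next term. It has relative order $n^{-1/6}$ and is governed by the maximum of Brownian motion minus a parabola.

Zhou and Sen (2011) let the strength depend on covariates. With $G_n$ the nearest neighbor estimator of the conditional distribution $G$, put
$$\theta(y)=\sup_x\Psi(x,G(x|y)),\qquad V_n(y)=k^{1/2}\Big[\sup_x\Psi(x,G_n(x|y))-\theta(y)\Big].$$
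Let $x^0(y)$ be the population maximizer and $\xi(y)$ the derivative of $\Psi$ in its second argument there. The remainder of the linear approximation is
$$R_n(y)=V_n(y)-\xi(y)k^{1/2}\big[G_n(x^0(y)|y)-G(x^0(y)|y)\big].\tag{1.1}$$
Their main result, Theorem 3, amounts to $R_n=o_p(1)$ uniformly on an interval of length $O(k/n)$, for $q=1$ and $k=[tn^{4/5}]$.

Other work settles the first order behavior at a point. Portier (2021) gives a functional central limit theorem for the nearest neighbor process at a fixed $y\in\mathbb R^q$, and a bound on that process uniformly in $y$. Cárcamo, Cuevas and Rodríguez (2020) supply a delta method for suprema. Firpo, Galvao and Parker (2021) treat value functions uniformly, but they require a tight weak limit for the criterion. No such limit exists here on a set with interior, since estimates at distinct points are asymptotically independent. The exact uniform rates of Einmahl and Mason (2000) and the couplings of Cattaneo and Yu (2024) apply to linear smoothers and do not describe $R_n$.

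We determine the size of $R_n$ on arbitrary compact sets in any dimension (Theorem 1), in the spirit of Kiefer's (1970) refinement of the Bahadur representation. This yields a necessary and sufficient condition on $k$ for uniform linearization. It also shows that, for a quadratic maximum, the remainder on the interval of Zhou and Sen is typically of order $k^{-1/6}(\log n)^{2/3}$, larger than the pointwise order $k^{-1/6}$. We then find the limit law of the maximal deviation (Theorem 2), including a range of $k$ where the remainder is not uniformly small.

The rescaling and peeling near the maximizer follow Kim and Pollard (1990). Rates of the type $(\log n/n)^{2/3}$ are familiar for concave majorants; see Durot and Lopuhaä (2014). For the linear term we use the double sum method of Pickands (see Piterbarg, 1996) with exponential tilting. Related arguments for non-Gaussian fields are in Chan and Lai (2006) and Kabluchko and Wang (2014), and the latter exhibit the effect of skewness for windows of size $(\log n)^3$.

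Section 2 treats the conditional empirical process, Section 3 states the theorems, and Section 4 contains the proofs.

## 2. Uniform Properties of the Conditional Empirical Process

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,\infty)\times\mathbb R^q$. Let $N(y)$ be the set of indices of the $k=k_n$ covariates nearest to $y$ in Euclidean distance, ties being broken by index. Let $\rho_n(y)$ be the largest of these $k$ distances. Then
$$G_n(x|y)=k^{-1}\sum_{i\in N(y)}I(X_i\le x)=G(x|y)+D(x,y)+\beta_n(x,y),$$
where
$$D(x,y)=k^{-1}\sum_{i\in N(y)}[I(X_i\le x)-G(x|Y_i)]$$
and $\beta_n$ is the bias given the covariates. For a set $Q$ of covariate values define its *core* and its *fringe* by
$$N_Q=\bigcap_{y\in Q}N(y),\qquad J_Q=\Big(\bigcup_{y\in Q}N(y)\Big)\setminus N_Q .$$

Fix a compact set $\mathcal C$ and an open set $\mathcal O\supset\mathcal C$. We assume:

**[A1]** $Y$ has a density $f$, which is positive and continuously differentiable on $\mathcal O$.

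**[A2]** $G$ is continuous on $[0,\infty)\times\mathcal O$. On an open set $\mathcal U\subset(0,\infty)\times\mathcal O$ the density $g=\partial G/\partial x$ exists and is positive, and $G$, $g$ and their first and second derivatives in $y$ are jointly continuous.

Write $r=(k/n)^{1/q}$, let $v_q$ be the volume of the unit ball ($v_0=1$), and put
$$b(x,y)=\frac{\operatorname{tr}G_{yy}(x|y)+2G_y(x|y)\cdot\nabla f(y)/f(y)}{2(q+2)\,(v_qf(y))^{2/q}}.$$

**Proposition 1.** *Assume [A1], [A2] and $k/n\to0$. Let $\mathcal C_n\subset\mathcal C$ be covered by at most $e^L$ cubes of side $r$, where $1\le L=o(k)$. For each $\epsilon>0$ there are a constant $C$ and events $\Omega_n$, determined by the covariates, with $\liminf P(\Omega_n)\ge1-\epsilon$, on which the following hold uniformly in $y\in\mathcal C_n$.*

*(a) $\rho_n(y)=r(v_qf(y))^{-1/q}(1+o(1))$.*

*(b) $|J_Q|\le Ck(\eta+\sqrt{L/k})$ whenever $Q\subset\mathcal C_n$ has diameter at most $\eta r$, with $\eta\le\sqrt q$.*

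*(c) On compact subsets of $\mathcal U$, both $\beta_n-r^2b$ and its derivative in $x$ are $o(r^2)+O(r\sqrt{L/k})$.*

## 3. Exact Limiting Behavior of the Conditional Sample Functions

Let $h(x,y)=\Psi(x,G(x|y))$, and let $\Psi_{ij}$ denote the partial derivatives of $\Psi$.

**[B1]** There are $m>1$ and continuous functions $x^0,c:\mathcal O\to(0,\infty)$, with $(x^0(y),y)\in\mathcal U$, such that the following hold uniformly on compact subsets of $\mathcal O$. As $s\to0$,
$$h(x^0(y)+s,y)=\theta(y)-(c(y)+o(1))|s|^m .$$
For each $\epsilon>0$, $\theta(y)-h(x,y)$ is bounded away from zero on $|x-x^0(y)|\ge\epsilon$.

**[B2]** With $p(y)=G(x^0(y)|y)$, the function $\Psi$ is $C^2$ near each point $(x^0(y),p(y))$, and $\xi(y)=\Psi_{01}(x^0(y),p(y))\neq0$.

**[B3]** $|\Psi(x,z)-\Psi(x,z')|\le\pi(x)|z-z'|$, where $\pi$ is positive and nondecreasing, and $\pi(X)$ is uniformly integrable under the laws $G(\cdot|y)$, $y\in\mathcal O$.

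Let $\mathcal C_n\subset\mathcal C$ be nonempty compact sets, and put $\delta_0=k^{-1/(2m-1)}$. Divide $\mathbb R\times\mathbb R^q$ into the lattice translates of the box $[0,\delta_0)\times[0,r)^q$. Let $M_n$ be the number of boxes that meet the graph $\{(x^0(y),y):y\in\mathcal C_n\}$, and let
$$L_n=1+\log M_n .$$
Always $L_n=O(\log n)$.

**[B4]** $k/n\to0$, $L_n/k\to0$, and for every $\epsilon>0$
$$kM_n\sup_{y\in\mathcal O}P\{\pi(X)>\epsilon k/L_n\mid Y=y\}\to0 .$$

*Remarks:* (1) Given its first two parts, the last part of [B4] holds if $X$ is bounded. It holds if $k/L_n^2\to\infty$ and some conditional exponential moment of $\pi(X)$ is bounded in $y$. If $\mathcal C_n$ has diameter $O(r)$, a bounded conditional second moment suffices, since then $M_n=O(k^{1/(2m-1)})$.

(2) Zhou and Sen assume only that $\Psi$ is $C^1$ and that $h$ lies between two powers, and their envelope need not be monotone. We ask for more in order to obtain exact constants. On the other hand we allow $\xi<0$, as is needed for the bundle functional $\Psi(x,z)=x(1-z)$.

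### 3.1 The Remainder

Put $\xi(s,y)=\Psi_{01}(x^0+s,G(x^0+s|y))$, where $x^0=x^0(y)$. Suppressing $y$, define
$$g_0=g(x^0|y),\qquad \psi=\Psi_{02}(x^0,p),\qquad b_0=b(x^0,y),$$
$$\xi_1=\partial_s\xi(s,y)\big|_{s=0},\qquad b_1=\partial_s[\xi(s,y)b(x^0+s,y)]\big|_{s=0}.$$
With $\nu=\min\{2,m/(m-1)\}$, the stochastic rate and the bias rate are
$$a_n=(L_n^{2m}/k)^{1/(4m-2)},\qquad d_n=k^{1/2}r^{2\nu}.$$
Their coefficients are
$$K(y)=\sup_{s>0}\{|\xi|\sqrt{2g_0s}-cs^m\}=\Big(1-\frac1{2m}\Big)\Big[\frac{(2\xi^2g_0)^m}{2mc}\Big]^{1/(2m-1)},$$
$$\Lambda(y)=I(m\le2)\,\tfrac12\psi b_0^2+I(m\ge2)\sup_s\{b_1s-c|s|^m\}.$$
Let $B$ be a two-sided standard Brownian motion. The main theorem is the following.

**Theorem 1.** *Assume [A1], [A2] and [B1]–[B4].*

*(i) $\sup_{\mathcal C_n}|R_n|=O_p(a_n+d_n)$.*

*(ii) If $d_n=o(a_n)$ and $L_n\to\infty$, then*
$$\frac1{a_n}\sup_{y\in\mathcal C_n}\frac{R_n(y)}{K(y)}\xrightarrow{p}1,\qquad \inf_{\mathcal C_n}R_n\ge-o_p(a_n).$$

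*(iii) If $a_n=o(d_n)$, then $\sup_{\mathcal C_n}|R_n/d_n-\Lambda|\xrightarrow{p}0$.*

*(iv) If $d_n=o(a_n)$ and $\mathcal C_n=\{y_n\}$ with $y_n\to y$, then, with coefficients evaluated at $y$,*
$$k^{1/(4m-2)}R_n(y_n)\xrightarrow{\mathcal D}\sup_s\{|\xi|\sqrt{g_0}B(s)-c|s|^m\}.$$

Part (iv) is the conditional form of the classical second order term. It shows that the order $a_n$ is also attained when $L_n$ is bounded.

**Corollary 1.** *Under the conditions of Theorem 1, let $\mathcal C_n=\mathcal C$ have interior points, and suppose that $\Lambda\not\equiv0$ on $\mathcal C$. Then $\sup_{\mathcal C}|R_n|\xrightarrow{p}0$ if and only if*
$$k/(\log n)^{2m}\to\infty\quad\text{and}\quad k=o\big(n^{4\nu/(4\nu+q)}\big).$$
*Sufficiency does not require $\Lambda\not\equiv0$.*

**Corollary 2.** *Under the conditions of Theorem 1, let $q=1$, $m=2$, $k=[tn^{4/5}]$ and $\mathcal C_n=\{y:|y-y_0|\le C_0k/n\}$, with $t,C_0>0$. If $x^0$ has a nonzero derivative at $y_0$, then*
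$$\frac{k^{1/6}}{(\log n)^{2/3}}\sup_{\mathcal C_n}|R_n|\xrightarrow{p}\frac34\Big[\frac{\xi(y_0)^4g_0(y_0)^2}{225\,c(y_0)}\Big]^{1/3}.$$
*The same holds with $\xi(y_0)$ in place of $\xi(y)$ in (1.1), which is the form used by Zhou and Sen.*

For example, take $\Psi(x,z)=x(1-z)$ and let $X$ be conditionally exponential, with a bounded positive $C^2$ mean $\zeta(y)$. Then $m=2$, $x^0=\zeta$ and $K=\frac34(2/e)^{1/3}\zeta$.

### 3.2 The Maximal Deviation

Let $B_q$ be the centered Gaussian field on $\mathbb R^q$ with $B_q(0)=0$ and $E[B_q(t)-B_q(t')]^2=|t-t'|$. Put
$$H(T)=E\exp\sup_{t\in[0,T]^q}\{\sqrt2B_q(t)-|t|\}.$$
The Pickands constant $H_q=\lim_{T\to\infty}H(T)/T^q$ exists and lies in $(0,\infty)$, and $H_1=1$ (Piterbarg, 1996). With $\phi$ the standard normal density, let $u=u_n$ be the largest root of
$$H_q\,v_{q-1}^q\,v_q^{1-q}\,(n/k)\,u^{2q-1}\phi(u)=1.\tag{3.1}$$
Thus $u^2\sim2\log(n/k)$. With $s^\pm=\max(\pm s,0)$, define
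$$\sigma=|\xi|\sqrt{p(1-p)},\qquad \gamma=\frac{\xi(1-2p)}{\sigma},\qquad \ell(s,y)=\frac{\xi_1}{\xi}s-g_0\Big(\frac{s^+}{1-p}+\frac{s^-}{p}\Big).$$

**Theorem 2.** *Assume [A1], [A2] and [B1]–[B4] with $\mathcal C_n=\mathcal C$, where $\mathcal C$ has interior points and a boundary of measure zero. Suppose that*
$$kr^4\log n\to0,\qquad uk^{-1/(4m-2)}\to\lambda<\infty,\qquad u^3k^{-1/2}\to\mu<\infty .$$
*Put*
$$Z_\pm(y)=\frac{\mu\psi\sigma}{2\xi^2}+\lambda\sup_s\Big\{\frac{|\xi|\sqrt{g_0}B(s)-c|s|^m}{\sigma}\pm\lambda\ell(s,y)\Big\},\qquad w_\pm(y)=e^{\pm\mu\gamma/6}Ee^{\pm Z_\pm(y)}.$$
*Then for all real $t_+,t_-$,*
$$P\Big\{-u-\frac{t_-}u\le\frac{V_n(y)}{\sigma(y)}\le u+\frac{t_+}u\ \text{ for all }y\in\mathcal C\Big\}\to\exp\Big\{-\int_{\mathcal C}(e^{-t_+}w_++e^{-t_-}w_-)f\,dy\Big\}.$$

**Corollary 3.** *In Theorem 2, if $k/(\log n)^{\max(3,2m-1)}\to\infty$, then $w_\pm\equiv1$ and*
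$$P\Big\{\sup_{\mathcal C}|V_n|/\sigma\le u+t/u\Big\}\to\exp\{-2P(Y\in\mathcal C)e^{-t}\}.$$
*If instead $m\ge2$ and $k\sim a(\log n)^{2m-1}$ with $a$ fixed and sufficiently large, then $w_+>1$ on $\mathcal C$.*

*Remarks:* (1) For $m=2$ and $(\log n)^3\ll k\ll(\log n)^4$, the unshifted Gumbel law holds although $\sup_{\mathcal C}R_n\to\infty$ in probability. Deriving it from the uniform bound on $R_n$ would require $k\gg(\log n)^7$.

(2) Theorem 2 is unchanged if $\sigma$ is replaced by an estimator with uniform relative error $o_p(1/\log n)$. It then gives simultaneous confidence bands for $\theta$ when $w_\pm\equiv1$.

## 4. Proofs

Throughout, $C$ denotes constants that may change from line to line, and $n$ is large.

### 4.1 Preliminary Results

**Lemma 1.** *Let $\mathcal A$ be a pointwise measurable VC class and let $t\ge1$. Each of the following bounds holds with probability at least $1-e^{-t}$, with $C$ depending only on the VC dimension.*

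*(a) If the $U_i$ are independent, all sets of $\mathcal A$ lie in $\Gamma_0$, and $\sum_iP(U_i\in\Gamma_0)\le\bar n$, then*
$$\sup_{\Gamma\in\mathcal A}\Big|\sum_i[I(U_i\in\Gamma)-P(U_i\in\Gamma)]\Big|\le C(\sqrt{\bar nt}+t).$$

*(b) If $\mathcal A$ consists of subsets of a finite set $J$, and the $\zeta_i$ are independent, centered and bounded by 1, then $\sup_{\Gamma\in\mathcal A}|\sum_{i\in\Gamma}\zeta_i|\le C\sqrt{|J|t}$.*

*Proof.* Use symmetrization, Dudley's entropy integral and the uniform entropy bound for VC classes (van der Vaart and Wellner, 1996). They bound the expected supremum by $CE(\#\{i:U_i\in\Gamma_0\})^{1/2}\le C\sqrt{\bar n}$ in (a), and by $C\sqrt{|J|}$ in (b). For the supremum $Z$ in (a), Theorem 1.1 of Klein and Rio (2005) gives
$$P(Z>EZ+x)\le\exp\{-x^2/(2\bar n+4EZ+3x)\}.$$
In (b), use the bounded differences inequality. ∎

Each $N(y)$ consists of the indices in an open ball and an initial segment of those on its boundary. So these sets, and their products with intervals, have VC dimension bounded in terms of $q$. Given the covariates, we shall apply (a) to $U_i=(i,X_i)$.

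*Proof of Proposition 1.* Intersections of balls with sets $\{\varphi>z\}$, where $\varphi$ is a polynomial of degree at most two, form a VC class. Apply Lemma 1(a) to the $Y_i$ with $t=L+\log(1/\epsilon)$. As $\Gamma_0$ take the $Ar$-neighborhood of a covering cube, with $A$ large, so that $\bar n\le Ck$. Taking a union over the cubes and integrating over $z$, we obtain with probability at least $1-\epsilon$
$$\Big|\sum_{Y_i\in\mathcal B}\varphi(Y_i)-n\int_{\mathcal B}\varphi f\Big|\le C\sqrt{kL}\,\sup_{\mathcal B}|\varphi|\tag{4.1}$$
for all such $\varphi$ and all balls $\mathcal B$ in these neighborhoods. Almost surely no sphere contains more than $q+1$ covariates, so ties affect only $O(1)$ terms.

The choice $\varphi=1$ gives (a). The function $\rho_n$ is 1-Lipschitz, so for $y\in Q$ the covariates with index in $J_Q$ lie in the shell
$$\big\{z:\big||z-y|-\rho_n(y)\big|\le2\eta r\big\}.\tag{4.2}$$
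This gives (b).

For (c), let $\varphi$ be the second order Taylor polynomial of $G(x|\cdot)-G(x|y)$ at $y$, and let $\mathcal B$ have center $y$ and radius $\rho_n(y)$. The Taylor error is $o(r^2)$, we have $\sup_{\mathcal B}|\varphi|\le Cr$, and
$$\frac nk\int_{\mathcal B}\varphi f=\frac{nv_q\rho_n^{q+2}}{k(q+2)}\Big(G_y\cdot\nabla f+\tfrac12f\operatorname{tr}G_{yy}\Big)+o(r^2)=r^2b+o(r^2).$$
Now use (4.1). The same argument applies with $g$ in place of $G$. ∎

From now on $L=L_n$, and we condition on an arbitrary sequence of covariate configurations in $\Omega_n$. The limits obtained do not depend on this sequence or on $\epsilon$, so the unconditional statements follow.

The boxes defining $M_n$ split $\mathcal C_n$ into $M_n$ sets, which we call *cells*. Each cell $Q$ has $|N_Q\cup J_Q|\le Ck$. Lemma 1(a), with $t$ a large multiple of $L$, therefore gives
$$\sup_{x\ge0,\ y\in\mathcal C_n}|D(x,y)|=O_p(\sqrt{L/k}).\tag{4.3}$$

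**Lemma 2.** $\sup_{x\ge0,\,y\in\mathcal C_n}\pi(x)|G_n(x|y)-G(x|y)|\xrightarrow{p}0$.

*Proof.* For $x$ in a bounded interval, use (4.3) and the continuity of $G$. Given $\eta\in(0,1)$, choose $x_1$ such that $E[\pi(X)I(X>x_1)|Y=y]\le\eta$ on a compact neighborhood of $\mathcal C$. This is possible by [B3] and Dini's theorem. For $x\ge x_1$ and $y$ in a cell $Q$, monotonicity of $\pi$ gives
$$\pi(x)|G_n(x|y)-G(x|y)|\le\eta+k^{-1}\sum_{i\in N_Q\cup J_Q}\pi(X_i)I(X_i>x_1).$$
By [B4], with probability tending to one no summand in any cell exceeds $\eta^2k/L$. Truncate the summands at this level and divide by it. The resulting variables lie in $[0,1]$ and have total mean at most $CL/\eta$. By Chernoff's bound their sum exceeds $(2C+1)L/\eta$ with probability at most $e^{-L/\eta}$. So the display is at most $(2C+2)\eta$ in all cells, except with probability $M_ne^{-L/\eta}+o(1)\le e^{-1/\eta}+o(1)$. ∎

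*Remark:* Zhou and Sen state their theorem for the maximum over the $k$ observed strengths. Since $\Psi_{10}=-\xi g_0\ne0$ at the maximizer, the empirical criterion is monotone between consecutive observations near $x^0$, and its jumps there are $O(1/k)$. By Lemma 2, the two versions of $V_n$ thus differ by $O_p(k^{-1/2})$ uniformly. All our results hold for both.

Put $F(s,y)=D(x^0(y)+s,y)-D(x^0(y),y)$. Fix $s_0>0$ so small that the points $(x^0(y)+s,y')$ with $y\in\mathcal C$, $|s|\le2s_0$ and $|y'-y|\le s_0$ lie in $\mathcal U$.

**Lemma 3.** *Let $t\ge1$, $\delta=(t/k)^{1/(2m-1)}$ and $Q\subset\mathcal C_n$.*

*(a) Suppose $Q$ has diameter at most $\sqrt q\,r$ and $x^0$ oscillates on $Q$ by at most $\delta_0$. Then with probability at least $1-2e^{-t}$,*
$$|F(s,y)|\le C\delta^{m-1}(\delta+|s|)\qquad(y\in Q,\ |s|\le s_0).$$

*(b) Fix $A\ge1$ and $\eta\in(0,1)$, and let $t=o(k)$. Suppose $Q$ has diameter at most $\eta r$ and $x^0$ oscillates on $Q$ by at most $\eta\delta$. Let $I\subset[-A,A]$ be an interval of length at most $\eta$. Then with probability at least $1-3e^{-t/\sqrt\eta}$, the oscillation of $\delta^{-m}F(\delta s,y)$ on $I\times Q$ is at most $C_A\eta^{1/4}$.*

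*Proof.* Note that $\sqrt{k\delta t}=k\delta^m$ and $t=k\delta^{2m-1}$.

(a) This is trivial if $\delta\ge1$. Otherwise, for $j\ge0$ and $|s|\le\min(2^j\delta,s_0)$, apply Lemma 1(a) with $\bar n=Ck2^j\delta$ and with $t+j\le2^jt$ in place of $t$. It gives $|F|\le C2^j\delta^m$ except with probability $e^{-t-j}$. Sum over $j$.

(b) Split the sum defining $F$ into fringe and core. The fringe has at most $C\eta k$ indices, and the intervals involved lie in a fixed window of length $(2A+1)\delta$. In the core sum, each endpoint of the interval moves within a fixed window of length $2\eta\delta$. Apply Lemma 1(a) to these three windows with $\bar n=C_A\eta k\delta$ and with $t/\sqrt\eta$ in place of $t$. The oscillation is then at most $C_A(\eta^{1/4}+\delta^{m-1}/\sqrt\eta)$, and $\delta\to0$. ∎

This proof uses only the independence of the $X_i$ and a bound on their densities near $x^0$.

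Henceforth
$$\delta=(L/k)^{1/(2m-1)},\qquad e_n=\sqrt{L/k}+r^2,\qquad\Delta(y)=G_n(x^0(y)|y)-p(y).$$

**Lemma 4.** *If $\epsilon_n\to0$ slowly enough, then with probability tending to one*
$$\begin{aligned}k^{-1/2}R_n(y)=\sup_{|s|\le\epsilon_n}\Big\{&(\xi+o_p(1))F(s,y)-(c+o(1))|s|^m\\&+s\big[\xi_1D(x^0,y)+r^2b_1+o_p(e_n)\big]\Big\}+\tfrac12\psi\Delta^2+o_p(e_n^2),\end{aligned}\tag{4.4}$$
*where the error terms are uniform in $s$ and $y\in\mathcal C_n$.*

*Proof.* By [B1], [B3] and Lemma 2, the supremum defining $V_n$ may be restricted to $|x-x^0|\le\epsilon_n$. In this range
$$\Delta_s:=(G_n-G)(x^0+s|y)=D(x^0,y)+F(s,y)+\beta_n(x^0+s,y)=O_p(e_n).$$
Taylor's formula gives
$$\Psi(x^0+s,G_n(x^0+s|y))=\theta-(c+o(1))|s|^m+\xi(s,y)\Delta_s+\tfrac12\psi\Delta_s^2+o_p(e_n^2).$$
We have
$$\xi(s,y)\Delta_s-\xi\Delta=\xi(s,y)F+[\xi(s,y)-\xi]D(x^0,y)+[\xi(s,y)\beta_n(x^0+s,y)-\xi\beta_n(x^0,y)].$$
Apply the mean value theorem to both brackets, using Proposition 1(c). Finally, $\Delta_s^2-\Delta^2=O_p(e_n)[F+O(e_n)s]$, which is absorbed by the error terms in (4.4). ∎

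We choose $\epsilon_n$ so that also $\epsilon_n/(\delta+r^{2/(m-1)})\to\infty$.

### 4.2 Proof of Theorem 1

Apply Lemma 3(a) to every cell, with $t$ a large multiple of $L$. Uniformly in $y\in\mathcal C_n$ and $|s|\le s_0$,
$$|F(s,y)|\le O_p(1)\,\delta^{m-1}(\delta+|s|).\tag{4.5}$$
Also $\sqrt{L/k}=o(\delta^{m-1})$ and $L/k=o(\delta^m)$.

*Part (i).* The supremum in (4.4) is nonnegative, as $s=0$ shows. By (4.5) it is $O_p(\delta^m+r^{2m/(m-1)})$. The other terms are $O_p(e_n^2)$. Since $a_n=k^{1/2}\delta^m$, (i) follows.

*Part (iii).* Here $\delta^m=o(r^{2\nu})$. If $m\ge2$, then $\delta^{m-1}=o(r^2)$. Rescaling $s$ by $r^{2/(m-1)}$ shows that the supremum in (4.4) equals $r^{2\nu}[\sup_s(b_1s-c|s|^m)+o_p(1)]$. If $m<2$, that supremum is $o_p(r^4)$. The other terms equal $r^4[\frac12\psi b_0^2+o_p(1)]$ if $m\le2$, and are $o_p(r^{2\nu})$ if $m>2$. This proves (iii).

For (ii) and (iv) we have $r^2=o(\delta^{m-1})$ and $e_n^2=o(\delta^m)$. Put $F^*(s,y)=\delta^{-m}F(\delta s,y)$. By (4.4) and (4.5), outside an event whose limiting probability is arbitrarily small for large $A$,
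$$R_n(y)/a_n=\sup_{|s|\le A}\{\xi F^*(s,y)-c|s|^m\}+o_p(1)\tag{4.6}$$
uniformly in $y$. In particular $\inf R_n\ge-o_p(a_n)$.

*Part (iv).* Now $L=1$. An increment of $F^*$ is a centered count divided by $\sqrt{k\delta}$, and $k\delta\to\infty$. Its variance tends to $g_0$ times the length of the $s$-interval, and covariances for disjoint intervals are $O(\delta)$. By Lindeberg's theorem the finite dimensional laws converge to those of $\sqrt{g_0}B$. Lemma 3(b) with $t=1$ gives asymptotic equicontinuity, because $\eta^{-1}e^{-1/\sqrt\eta}\to0$ as $\eta\to0$. Use (4.6) and let $A\to\infty$.

*Part (ii), upper bound.* Consider a sum $\Sigma$ of independent, centered, uniformly bounded variables with variance $\varsigma^2$. Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2) give $\log P(\Sigma>x\varsigma)\sim-x^2/2$ when $x\to\infty$ and $x=o(\varsigma)$. Since $L\to\infty$ and $L=o(k\delta)$, for fixed $z>0$ we get
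$$P\{\pm F^*(s,y)>z\sqrt{2g_0|s|}\}=\exp\{-(z^2+o(1))L\},\tag{4.7}$$
uniformly in $y$ and for $|s|$ in compact subsets of $(0,\infty)$.

Fix $\eta\in(0,1)$. Cover $[-A,A]\times\mathcal C_n$ by $O(M_n)$ sets $I\times Q$ as in Lemma 3(b), with $t=L$. In each choose a point with $|s|\ge\eta/2$. Apply (4.7) with $z=1+\eta$ at these points, and Lemma 3(b) on these sets. As $M_n\le e^L$, the total exceptional probability tends to zero. Since $\eta$ is arbitrary,
$$|F^*(s,y)|\le\sqrt{2g_0(y)|s|}+o_p(1)$$
uniformly. Hence (4.6) gives $R_n(y)/a_n\le K(y)+o_p(1)$ uniformly.

*Part (ii), lower bound.* Let $s(y)$ be the maximizer of $|\xi|\sqrt{2g_0|s|}-c|s|^m$ that has the sign of $\xi$, and take $A>\sup|s(y)|$. Fix $C_1$ with $2\rho_n<C_1r$ on $\mathcal C_n$. Choose a maximal family $y_1,\dots,y_{M'}$ in $\mathcal C_n$ such that, for $j\ne l$,
$$|y_j-y_l|>C_1r\quad\text{or}\quad|x^0(y_j)-x^0(y_l)|>2A\delta .$$
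By maximality, $M_n\le CM'\delta/\delta_0\le CM'L$.

Let $I_j$ be the interval between $x^0(y_j)$ and $x^0(y_j)+\delta s(y_j)$. Let $T_j$ count the points $(i,X_i)$ in $N(y_j)\times I_j$. By the choice of sign,
$$\xi(y_j)F^*(s(y_j),y_j)=|\xi(y_j)|\,(T_j-ET_j)/(k\delta^m).$$
The sets $N(y_j)\times I_j$ are disjoint. Counts of independent points in disjoint sets are negatively associated, so $P(T_j\le z_j\text{ for all }j)\le\prod_jP(T_j\le z_j)$ for any $z_j$ (Joag-Dev and Proschan, 1983). By (4.7), the probability that
$$\xi F^*(s(y_j),y_j)\le(1-\eta)|\xi|\sqrt{2g_0|s(y_j)|}\quad\text{for all }j$$
is therefore at most $\exp\{-M'e^{-(1-\eta)L}\}$, which tends to zero. With (4.6) this proves (ii). ∎

*Proof of Corollary 1.* The second condition on $k$ is equivalent to $d_n\to0$, and the first implies $a_n\to0$. So (i) gives sufficiency.

If $k=O((\log n)^{2m})$ along a subsequence, then $d_n\to0$ there. Since $M_n\ge n/(Ck)$, the rate $a_n$ stays away from zero, and (ii) shows that the remainder does not vanish. If $d_n$ stays away from zero along a subsequence, then $a_n\to0$ there, and (iii) gives the same conclusion. ∎

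*Proof of Corollary 2.* The set $x^0(\mathcal C_n)$ is an interval with length of order $r$. Hence $M_n\asymp rk^{1/3}\asymp n^{1/15}$ and $L\sim(\log n)/15$. Also $d_n\asymp n^{-2/5}=o(a_n)$, so (ii) applies, with $K=\frac34(\xi^4g_0^2/c)^{1/3}$. Replacing $\xi(y)$ by $\xi(y_0)$ costs $O_p(r\sqrt L)=o_p(a_n)$. ∎

### 4.3 Proof of Theorem 2

We first study the high peaks of a linear field $S$. We then condition on the variables that determine $S$, and attach the remainder to each peak as a random mark.

The assumptions give $r\le n^{-1/(q+4)}$, $u^2\asymp L\asymp\log n$ and $k\ge u^6/C$. Put $\omega=\xi/\sigma$ and
$$\chi_i=I(X_i\le x^0(Y_i)),\qquad \zeta_i=\omega(Y_i)(\chi_i-p(Y_i)),\qquad S(y)=k^{-1/2}\sum_{i\in N(y)}\zeta_i .$$
Only covariates near $\mathcal C$ are involved. The $\zeta_i$ are independent and uniformly bounded, with mean 0, variance 1 and third moment $\gamma(Y_i)$. Let
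$$r'=r/u^2,\qquad \alpha_n=\phi(u)/u,\qquad \tau(y)=(v_{q-1}/v_q)(v_qf(y))^{1/q}.$$
By (3.1),
$$\alpha_n/r'^{\,q}=f(y)/(H_q\tau(y)^q).\tag{4.8}$$
Keep $C_1$ with $2\rho_n<C_1r$.

**Lemma 5.** *After removing an event of probability $o(1)$ from $\Omega_n$, the following hold uniformly for $y,y'\in\mathcal C$ with $|y-y'|=dr'$, and for $Q\subset\mathcal C$.*

*(a) For fixed $d>0$, $u^2|N(y)\setminus N(y')|/k=\tau(y)d+o(1)$.*

*(b) For $1\le d\le2C_1u^2$, $u^2|N(y)\setminus N(y')|/k\ge d/C$.*

*(c) For fixed $d>0$, $|J_Q|\le Cdk/u^2$ if $Q$ has diameter at most $dr'$.*

*Proof.* Apply the relative deviation inequality for VC classes (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability tending to one, every difference $\Gamma$ of two balls contains $\bar n+O(\sqrt{\bar n\log n}+\log n)$ covariates, where $\bar n=nP(Y\in\Gamma)$. Since $\log n=o(k/u^2)$, (c) follows from (4.2).

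For (b), note that $|N(y)\setminus N(y')|=|N(y')\setminus N(y)|$. So we may assume $\rho_n(y)\ge\rho_n(y')$. The first ball minus the second then has volume at least $r^{q-1}dr'/C$.

In (a), the equality of the two counts forces the volumes of the two balls to differ by $o(r^{q-1}r')$. Hence their radii differ by $o(r')$. The difference of the balls thus has volume $(1+o(1))v_{q-1}\rho_n(y)^{q-1}dr'$. Multiply by $nf(y)$. ∎

**Lemma 6.** *Let $\Sigma=k^{-1/2}\sum\kappa_i\zeta_i$, where $|\kappa_i|\le1$ and $\varsigma^2=k^{-1}\sum\kappa_i^2\le1$. Uniformly in the weights,*
$$\log Ee^{u\Sigma}=\tfrac12u^2\varsigma^2+\tfrac16u^3k^{-3/2}\sum\kappa_i^3\gamma(Y_i)+o(1).$$
*If $\varsigma^2\ge1/3$, then also, uniformly in $z\in\mathbb R$,*
$$P(\Sigma>z)=u^{-1}e^{-uz}Ee^{u\Sigma}\Big\{\varsigma^{-1}\phi\Big(\frac{z-u\varsigma^2}{\varsigma}\Big)+o(1)\Big\}.\tag{4.9}$$

*Proof.* The first formula is a cumulant expansion with error $O(u^4/k)=o(1)$. Under the law tilted by $e^{u\Sigma}$ the summands remain independent. There $\Sigma$ has mean $u\varsigma^2+O(u^2/\sqrt k)=u\varsigma^2+o(1)$ and variance $\varsigma^2+o(1)$.

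Now $P(\Sigma>z)$ equals $e^{-uz}Ee^{u\Sigma}$ times the tilted expectation of $e^{-u(\Sigma-z)}I(\Sigma>z)$. This function of $\Sigma$ has total variation 2. By the Berry–Esseen theorem, replacing $\Sigma$ by a normal variable costs $O(k^{-1/2})=o(1/u)$. The normal density is Lipschitz, and (4.9) follows. ∎

In particular, if $\varsigma^2\ge1/3$ and $U$ is independent of $\Sigma$,
$$P(\Sigma+U>z)\le Cu^{-1}e^{-uz+u^2\varsigma^2/2}Ee^{uU}.\tag{4.10}$$
If $|J|\le C'k/u^2$, Lemma 1(b) gives, for every fixed $a$,
$$E\exp\Big\{auk^{-1/2}\sup_y\Big|\sum_{i\in N(y)\cap J}\zeta_i\Big|\Big\}=O(1).\tag{4.11}$$

The *small cubes* are the nonempty intersections of $\mathcal C$ with the cubes of a grid of side $r'$. By (4.8) there are $O(1/\alpha_n)$ of them. Fix a perfect square $T$. In the same grid, arrange cubes of side $Tr'$ periodically, separated by corridors of width $\sqrt T\,r'$. Those contained in $\mathcal C$ are the *large cubes*. Choose a point $y_Q$ in each small cube, and let $y_Q$ be the lower corner of a large cube. Write
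$$S_Q^\pm=u\Big(\sup_{y\in Q}\pm S(y)-u\Big).$$

**Lemma 7.** *(a) For a small cube $Q$ and all real $x$, $P(S_Q^\pm>x)\le C\alpha_ne^{-x}$.*

*(b) Let $Q,Q'$ be small cubes with $|y_Q-y_{Q'}|=dr'\le2C_1r$. Then*
$$P(S_Q^+>x,\ S_{Q'}^->x)\le Ce^{-x-3u^2/4}.$$
*If $d\ge1$, then for equal signs*
$$P(S_Q^\pm>x,\ S_{Q'}^\pm>x)\le C\alpha_ne^{-x-d/C}.$$

*(c) For large cubes with $y_Q\to y$, and fixed $x$,*
$$P(S_Q^\pm>x)/\alpha_n\to H(T\tau(y))\,e^{\pm\mu\gamma(y)/6}e^{-x}.$$

*Proof.* (a) Apply (4.10), with $\Sigma$ the signed core sum and $U$ the supremum of the signed fringe sum. Then use Lemma 5(c) and (4.11).

(b) Put $J=J_Q\cup J_{Q'}$. Each event implies that the average of the two signed suprema exceeds $u+x/u$. This average is at most $\Sigma+U$, where $U$ is $k^{-1/2}$ times the supremum in (4.11). The weights of $\Sigma$ vanish on $J$, and off $J$ they are, up to a common sign,
$$\kappa_i=\tfrac12[I(i\in N(y_Q))\pm I(i\in N(y_{Q'}))].$$
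For opposite signs $\varsigma^2\le1/2$, and Markov's inequality for $e^{u(\Sigma+U)}$ suffices. For equal signs, Lemma 5(b) gives
$$1/3\le\varsigma^2\le1-|N(y_Q)\setminus N(y_{Q'})|/(2k)\le1-d/(Cu^2),$$
and (4.10) applies.

(c) Passing to a subsequence, assume that $u^2(1-|N_Q|/k)\to a<\infty$. Consider
$$\Xi_n(t)=\pm uk^{-1/2}\sum_{i\in N(y_Q+r't)\cap J_Q}\zeta_i,\qquad t\in[0,T]^q.$$
Its variance tends to $a$ for every $t$. By Lemma 5(a), the variance of $\Xi_n(t)-\Xi_n(t')$ tends to $2\tau(y)|t-t'|$. The summands are uniformly $o(1)$, so the finite dimensional laws have Gaussian limits.

By Lemmas 1(b) and 5(c), the oscillation on a subcube of small side $\eta$ exceeds $\epsilon$ with probability at most $e^{-\epsilon^2/(C\eta)}$. Hence $\Xi_n$ converges weakly, in the uniform norm, to a continuous Gaussian field $\Xi$.

Apply (4.9) to the signed core sum, conditionally on the fringe, with $z=u+(x-\sup\Xi_n)/u$. The argument of $\phi$ tends to zero in probability, and (4.11) gives uniform integrability. Therefore
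$$P(S_Q^\pm>x)/\alpha_n\to e^{-x\pm\mu\gamma(y)/6}\,Ee^{\sup\Xi-a/2}.$$
Under the tilt $e^{\Xi(0)-a/2}$, the field $\Xi(t)-\Xi(0)$ keeps its covariance and acquires the mean $-\tau(y)|t|$. The last expectation is thus $H(T\tau(y))$, whatever the value of $a$. ∎

Passing to subsequences, we may assume that one of two cases holds for all $n$:
$$\text{Case I: }k>(\log n)^{4m},\qquad\text{Case II: }k\le(\log n)^{4m}.$$
In Case I, $\lambda=\mu=0$. In Case II, any positive power of $r$ times any power of $k$ tends to zero.

**Lemma 8.** *Both $\omega\sqrt k\,\Delta(y)$ and $\omega\sqrt k\,D(x^0(y),y)$ equal $S(y)+o_p(1/u)$, uniformly on $\mathcal C$.*

*Proof.* The two quantities differ by $O(\sqrt k\,r^2+r\sqrt L)=o(1/u)$. For nearby $y,y'$, [B1] and the Lipschitz continuity of $h$ in $y$ give
$$|x^0(y)-x^0(y')|^m\le C[h(x^0(y),y)-h(x^0(y'),y)+h(x^0(y'),y')-h(x^0(y),y')]\le C|y-y'|.$$
So $x^0$, $p$ and $\omega$ vary by $O(r^{1/m})$ over distances $O(r)$.

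Cover $\mathcal C$ by $O(n/k)$ subsets $Q$ of diameter at most $r$, and choose $y_Q\in Q$. Apply Lemma 1(b), with $t=2\log n$, to the variables $\chi_i-p(Y_i)$ and to their products with $\omega(Y_i)-\omega(y_Q)$. It shows that replacing $\omega(Y_i)$ by $\omega(y)$ in $S(y)$ costs $O_p(r^{1/m}u)=o_p(1/u)$.

It remains to bound $k^{-1/2}$ times the centered version of $\sum_{i\in N(y)}[I(X_i\le x^0(y))-\chi_i]$. This sum is a difference of two counts, over VC classes of subsets of
$$\Gamma_0=(N_Q\cup J_Q)\times\{x:|x-x^0(y_Q)|\le Cr^{1/m}\},$$
for which we may take $\bar n=Ckr^{1/m}$.

In Case I, Lemma 1(a) gives the bound $O_p(r^{1/(2m)}u+u^2/\sqrt k)=o_p(1/u)$. In Case II, $\Gamma_0$ contains $j$ or more points with probability at most $\bar n^j$, which is $o(1/n)$ for a large fixed $j$. The bound is then $O_p(k^{-1/2})=o_p(1/u)$. ∎

*The marks in Case I.* Here $u(a_n+d_n)\to0$. Theorem 1(i) and Lemma 8 give
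$$u\sup_{\mathcal C}|V_n/\sigma-S|\xrightarrow{p}0,\tag{4.12}$$
and we put $Z_Q^\pm=0$ for every large cube.

*The marks in Case II.* Let $\mathcal G$ be generated by the $\chi_i$, so that $S$ is $\mathcal G$-measurable. Given $\mathcal G$, the $X_i$ are independent, their densities near $x^0$ are bounded, and
$$P(X_i\le x|\mathcal G)=G(x|Y_i)+(\chi_i-p(Y_i))\min\Big\{\frac{G(x|Y_i)}{p(Y_i)},\frac{1-G(x|Y_i)}{1-p(Y_i)}\Big\}.$$
Replacing $Y_i$ by $y$ inside the minimum costs $O(r^{1/m})$. Therefore
$$E[F(s,y)|\mathcal G]=-\frac{S(y)}{\omega\sqrt k}\Big\{g_0\Big(\frac{s^+}{1-p}+\frac{s^-}p\Big)+o(|s|)\Big\}+O(r^{1/m}).$$

Put
$$\tilde F(s,y)=\delta_0^{-m}\{F(\delta_0s,y)-E[F(\delta_0s,y)|\mathcal G]\},\qquad \lambda_n=u\sqrt{\delta_0}=u\sqrt k\,\delta_0^m\to\lambda .$$
By Lemma 7(a), $\sup|S|\le2u$ with probability tending to one. Also $e_n\asymp u/\sqrt k$ and $r^2=o(e_n)$. In (4.4), replace $s$ by $\delta_0s$ and multiply by $u\sqrt k/\sigma$. With Lemma 8 this gives, uniformly on $\mathcal C$,
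$$\begin{aligned}u\Big(\frac{V_n}\sigma-S\Big)={}&\lambda_n\sup_{|s|\le\epsilon_n/\delta_0}\Big\{\frac{(\xi+o_p(1))\tilde F(s,y)-(c+o(1))|s|^m}{\sigma}+\lambda_n\Big[\frac Su\,\ell(s,y)+o_p(1)s\Big]\Big\}\\&+\frac{\mu\psi\sigma}{2\xi^2}\Big(\frac Su\Big)^2+o_p(1).\end{aligned}\tag{4.13}$$

For a small or large cube $Q$, let $\Theta_Q$ be the least $\Theta\ge1$ such that $|\tilde F(s,y)|\le\Theta^{m-1}(\Theta+|s|)$ for all $y\in Q$ and $|s|\le s_0/\delta_0$. The oscillation of $x^0$ on $Q$ is $o(\delta_0)$. So Lemma 3 applies, given $\mathcal G$, to $F-E[F|\mathcal G]$, and yields
$$P\{\Theta_Q>Ct^{1/(2m-1)}\mid\mathcal G\}\le2e^{-t}\qquad(t\ge1).$$
Since $m<2m-1$, it follows that
$$E[\exp(a\Theta_Q^m)\mid\mathcal G]\le C_a\quad\text{for every }a>0.\tag{4.14}$$
By (4.13), with probability tending to one,
$$u\sup_Q|V_n/\sigma-S|\le C\Theta_Q^m\quad\text{for all cubes }Q.\tag{4.15}$$

For a large cube define, with coefficients evaluated at $y_Q$,
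$$Z_Q^\pm=\frac{\mu\psi\sigma}{2\xi^2}+\lambda_n\sup_{|s|\le s_0/\delta_0}\Big\{\frac{\xi\tilde F(s,y_Q)-c|s|^m}{\sigma}\pm\lambda_n\ell(s,y_Q)\Big\}.$$
Let $y_Q\to y$, and condition on any values of the $\chi_i$ with $|S(y_Q)|\le2u$. The proportion of $i\in N(y_Q)$ with $\chi_i=1$ is then $p+o(1)$. The conditional probability that $X_i$ lies between $x^0(y_Q)$ and $x^0(y_Q)+\delta_0s$ is
$$g_0\delta_0\Big[\frac{(1-\chi_i)s^+}{1-p}+\frac{\chi_is^-}p\Big]+o(\delta_0).$$
These probabilities sum to $k\delta_0(g_0|s|+o(1))$. As in the proof of Theorem 1(iv), $\tilde F(\cdot,y_Q)$ converges conditionally to $\sqrt{g_0}B$ on compact intervals. The bound (4.14) controls large $|s|$. Hence
$$\mathcal L(Z_Q^\pm\mid\mathcal G)\to\mathcal L(Z_\pm(y))\quad\text{weakly, uniformly on }\{|S(y_Q)|\le2u\}.\tag{4.16}$$
This holds trivially in Case I. By Lemma 7(a), $P(|S(y_Q)|>2u)=o(\alpha_n)$.

*Poisson approximation.* Fix an integer $A>2+|t_+|+|t_-|$ and real numbers $x_\pm$. For each large cube consider the two events
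$$\mathcal E_Q^\pm(x_\pm)=\{S_Q^\pm>\max(x_\pm\mp Z_Q^\pm,\,-A)\}.$$
Let $y_Q\to y$. By Lemma 7(c), the law of $S_Q^\pm$ on $(-A,\infty)$, divided by $\alpha_n$, converges weakly to a multiple of $e^{-x}dx$. Since $S_Q^\pm$ is $\mathcal G$-measurable, (4.16) shows that the joint law with $Z_Q^\pm$, so normalized, converges to the product measure. Thus
$$P(\mathcal E_Q^\pm)/\alpha_n\to H(T\tau(y))\,e^{\pm\mu\gamma(y)/6}E\min\{e^{-x_\pm\pm Z_\pm(y)},e^A\}.$$
The limit is continuous in $y$, so this approximation is uniform over the large cubes. By (4.8), and since $\partial\mathcal C$ is null,
$$\sum_QP(\mathcal E_Q^\pm)\to\int_{\mathcal C}\frac{H(T\tau)}{H_q(T+\sqrt T)^q\tau^q}\,e^{\pm\mu\gamma/6}E\min\{e^{-x_\pm\pm Z_\pm},e^A\}\,f\,dy.\tag{4.17}$$

Call two of these events neighbors if their cubes are within distance $C_1r$. Each event is independent of the family of its non-neighbors. Theorem 1 of Arratia, Goldstein and Gordon (1989) then gives
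$$\Big|P(\text{no event occurs})-\exp\Big\{-\sum_{Q,\pm}P(\mathcal E_Q^\pm)\Big\}\Big|\le\sum P(\mathcal E)P(\mathcal E')+\sum_{\mathcal E\ne\mathcal E'}P(\mathcal E\cap\mathcal E'),\tag{4.18}$$
where both sums on the right run over neighboring pairs. The first sum is $O(u^{2q}\alpha_n)=o(1)$.

For the second, split the large cubes into small ones and use Lemma 7(b) with $x=-A$. Opposite signs contribute $O(\alpha_n^{-1}u^{2q}e^{-3u^2/4})=o(1)$. Equal signs involve distinct large cubes, and contribute at most
$$Ce^A\sum_{j\in\mathbb Z^q,\ |j|\ge\sqrt T}e^{-|j|/C}\le Ce^AT^{-1/2}.$$

*Comparison with $V_n$.* Say that $y$ is an *exceedance* of sign $\pm$ if $\pm V_n(y)/\sigma(y)>u+t_\pm/u$. Say that it is *high* for that sign if $\pm S(y)>u-A/u$. Fix $\epsilon>0$. We claim that the following four statements hold outside an event of probability at most $Ce^{-A}+Ce^AT^{-1/2}+o(1)$.

1. *$\sup_{\mathcal C}|S|\le u+A/u$.* This follows from Lemma 7(a).

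2. *Every high point lies in a large cube.* The small cubes outside the large ones form a proportion $O(T^{-1/2})+o(1)$ of all small cubes. Apply Lemma 7(a) to them.

3. *Every exceedance is high for its sign.* In Case I, use (4.12). In Case II, suppose that (4.15) holds and the statement fails. Then for some small cube $Q$ and some integer $j\ge A$ we have $S_Q^\pm>-j-1$ and $C\Theta_Q^m>j+t_\pm$. The first event is $\mathcal G$-measurable. By Lemma 7(a) and (4.14), the total probability is at most $C\sum_{j\ge A}e^je^{-2j}\le Ce^{-A}$.

4. *If $y$ lies in a large cube $Q$ and is high for the sign $\pm$, then $|u(V_n/\sigma-S)(y)-Z_Q^\pm|\le\epsilon$.* In Case I, use (4.12). In Case II, the family of large cubes containing a high point is $\mathcal G$-measurable, and its expected size is bounded. By (4.14), the maximum of $\Theta_Q$ over this family is $O_p(1)$. So the suprema in (4.13) and in $Z_Q^\pm$ can be restricted to $|s|\le O_p(1)$. Apply Lemma 3(b) given $\mathcal G$, with $t=1$ and $\eta$ arbitrarily small. It shows that $\tilde F(s,y)-\tilde F(s,y_Q)=o_p(1)$, uniformly over this family, over $y\in Q$ and over bounded $s$. By statement 1, $S(y)/u=\pm1+o(1)$ at high points. The statement now follows from (4.13).

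When these statements hold, an exceedance implies that some $\mathcal E_Q^\pm(t_\pm-\epsilon)$ occurs. Conversely, the occurrence of some $\mathcal E_Q^\pm(t_\pm+\epsilon)$ implies an exceedance. Apply (4.17) and (4.18) to both families of events. Then let $n\to\infty$, $T\to\infty$, $A\to\infty$ and $\epsilon\to0$, in this order.

The ratio involving $H$ in (4.17) tends to one uniformly in $y$, and the limit in $A$ is monotone. The functions $w_\pm$ are bounded, because $\sup_s\{B(s)-a|s|^m\}$ has all exponential moments when $a>0$ and $m>1$. This proves the theorem. ∎

*Proof of Corollary 3.* In the first case $\lambda=\mu=0$. In the second, $\lambda^{4m-2}=2^{2m-1}/a$, and $\mu$ equals $\lambda^3$ if $m=2$ and $0$ if $m>2$. Keep only $s=0$ and $s=1$ in the supremum defining $Z_+$. Jensen's inequality gives, uniformly on $\mathcal C$,
$$\log w_+\ge\lambda\sigma^{-1}E\big(|\xi|\sqrt{g_0}B(1)-c\big)^+-O(\lambda^2),$$
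which is positive for small $\lambda>0$. ∎
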